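# A Sharp Boundary for Likelihood Based Cross-Validation: Gaussian Kernel Estimators of Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan, Dudoit and Keles proved that likelihood based cross-validation is asymptotically optimal when the validation sample is large enough and the candidate densities are bounded away from zero and infinity. We determine how far these conditions can be relaxed in their numerical example, the choice of a Gaussian kernel bandwidth. The true density may be any sequence of univariate log-concave densities with variances bounded away from zero and infinity, and the bandwidth ranges over $[n^{-3/4},2]$. We consider splitting schemes that train on at least half of the sample and validate $N\ge n^{3/10}$ observations equally often, including leave-one-out.

Cross-validation is asymptotically optimal in probability if and only if $N$ times the optimal loss diverges and an explicit term, which measures the loss in the tails of probability $1/N$, is negligible. When the second condition fails for $N=n$, no selector of any kind is optimal for both the density and a slightly trimmed version of it. For a truncated normal density, $V$-fold cross-validation is optimal exactly when the discarded probability is much larger than $1/n$. For a fixed log-concave density with unbounded support, no scheme in our class is optimal.

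## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$. The Kullback-Leibler loss of a density estimate $g$ is $\int f\log(f/g)$. A selector is called asymptotically optimal if the loss of the selected estimate, divided by the smallest loss among the candidates, tends to one in probability.

Van der Laan, Dudoit & Keles (2003) proved this property for likelihood based cross-validation among $K(n)$ arbitrary estimators. They require that the estimates lie between two positive constants. They also require that the validation size $np$ times the optimal loss be much larger than $\log K(n)$, which excludes leave-one-out. Their simulation uses a Gaussian kernel and normal data truncated to $[-2,2]$. It finds a single split to be much more sensitive to $p$ than $V$-fold splitting, and they propose a data adaptive choice of $p$ as future work. It is natural to ask how far the truncation point can be moved, how small the validation sample can be, and whether choosing $p$ from the data would help.

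The closest earlier work is Hall (1987), who studied leave-one-out selection for fixed densities with prescribed tail behavior. He showed that the tails of the kernel and the density can dominate the Kullback-Leibler loss, and that cross-validation may then find the right order of bandwidth without being optimal to first order. That phenomenon, and the separation of the loss into bias, variance and tail effects, are our starting point.

Consistency was studied by Schuster & Gregory (1981), Chow, Geman & Wu (1983), and Broniatowski, Deheuvels & Devroye (1989), who related it to extreme order statistics. Marron (1985) proved optimality of a modified criterion on a region where the density is bounded below, and van Es (1991) treated non-smooth densities. Van der Vaart, Dudoit & van der Laan (2006) replaced boundedness by moment conditions, with a remainder that still depends on the size of one validation sample. For least squares cross-validation we refer to Stone (1984), Celisse (2014) and Arlot & Lerasle (2016).

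This article gives necessary and sufficient conditions for the Gaussian kernel and univariate log-concave densities. No further smoothness or tail form is assumed, and both the density and the splitting scheme may change with $n$. Theorem 1 identifies what replaces each of the two conditions above. Theorem 2 shows that, once every observation is validated, the remaining condition is a limit for all selectors. Section 3 applies these results to the truncated normal example.

## 2 Method and Results

### 2.1 Framework

We make two assumptions throughout.

**(A1)** The density $f=f_n$ is log-concave on $\mathbb R$, and its variance is bounded away from zero and infinity.

**(A2)** The validation set $S_n\subset\{1,\dots,n\}$ is independent of the data and has fixed size $np$, with $0<p\le1/2$. There are $N\ge n^{3/10}$ indices that belong to $S_n$ with a common positive probability. The other indices never do.

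**Example 1 (Splitting schemes)** A single split has $N=np$. We have $N=n$ for leave-one-out, for the average over all splits of a given size, and for $V$-fold cross-validation with equal folds. Using only $j$ of the $V$ folds gives $N=jn/V$.

Let $\phi_h$ be the $N(0,h^2)$ density, $f_h=f*\phi_h$, and $n'=n(1-p)$. The estimator based on the training sample, and its pointwise loss, are
$$\hat f_h(x)=\frac1{n'}\sum_{k\notin S_n}\phi_h(x-X_k),\qquad \ell_h(x)=\log\frac{f(x)}{\hat f_h(x)} .$$
Write $Pg=\int gf$, and define
$$L(h)=E_{S_n}P\ell_h,\qquad \hat L(h)=E_{S_n}\frac1{np}\sum_{i\in S_n}\ell_h(X_i).$$
Then $L$ is the benchmark $\tilde\theta_{n(1-p)}-\theta_{opt}$ of van der Laan et al. (2003), and $\hat L$ is their criterion up to a term free of $h$. Let $L_{\rm full}(h)$ be the loss of the estimator based on all $n$ observations. These three functions are minimized over $\mathcal H=[n^{-3/4},2]$, and $\hat h$ denotes a minimizer of $\hat L$.

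Our conditions involve the following deterministic quantities. Let $F$ be the distribution function of $f$, and let $I(u)=f(F^{-1}(u))$. Put
$$w(u)=\{nI(u)\}^{-2},\qquad 1/n\le u\le1-1/n,$$
and extend $w$ to $[0,1]$ by its values at the two endpoints. This is the order of the squared spacing between observations at quantile $u$. Define
$$w_n=\int_0^1w,\qquad \tau_n=\int_0^{1/N}w+\int_{1-1/N}^1w .$$
Let $a_n$ be the length of $\{f\ge1/n\}$, and set
$$B(h)=P\log(f/f_h),\qquad v(h)=\frac{a_n}{nh},\qquad R(h)=B(h)+v(h)+\frac{w_n}{h^2}.$$
Finally, let $h_n$ minimize $R$ on $(0,2]$, and put $r_n=R(h_n)$. We will see that $h_n$ and $r_n$ are the orders of the optimal bandwidth and the optimal loss.

### 2.2 Necessary and sufficient conditions

**Theorem 1** *Assume (A1) and (A2). Then $L(\hat h)/\min L\to1$ in probability if and only if*
$$Nr_n\to\infty \tag{1}$$
*and*
$$\frac{\tau_n}{h_n^2r_n}\to0 . \tag{2}$$
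*If $p\to0$, the same conditions are necessary and sufficient for $L_{\rm full}(\hat h)/\min L_{\rm full}\to1$ in probability.*

Condition (1) is the growth condition of van der Laan et al. (2003), with $N$ in place of $np$ and no logarithm. It always holds when $N=n$. Condition (2) replaces boundedness away from zero. It says that the spacing term $w_n/h^2$ must receive a negligible contribution from the region that the validated observations barely reach.

**Proof.** The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the variance bounds and on the orders of moments. All bandwidths are bounded by an absolute constant. We write $\partial=h\,d/dh$, and $Z$ is a standard normal variable independent of $X\sim f$. We may assume $EX=0$.

We use three standard facts about the densities in (A1): $\sup f\asymp1$, $f(x)\lesssim e^{-c|x|}$, and $I$ is concave (for the last, see Bobkov (1996)). For $u\le1/2$, concavity gives
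$$I(u')\ge I(u)/4\quad(u\le u'\le3/4),\qquad I(u)/u\ \text{is nonincreasing},\qquad I(u)\gtrsim u, \tag{3}$$
and symmetric statements hold at the other end. By the first inequality, $f\ge f(x)/4$ on an interval adjacent to $x$ whose length is bounded below. Hence $f_h\gtrsim f$, and the same holds with $\phi$ replaced by any fixed positive continuous kernel. We also have $1\lesssim a_n\lesssim\log n$ and $n^{-2}\lesssim w_n\lesssim n^{-1}$.

The proof rests on an expansion of $L$ and $\hat L$, which we build in five lemmas. We begin with the bias.

Write $f=e^{-U}$ with $U$ convex and lower semicontinuous. Let $U'$ be its right derivative, set to $-\infty$ to the left of the support and $+\infty$ to the right. Define
$$b(h)=\int(\sqrt f-\sqrt{f_h})^2,\qquad \psi_h=\log(f/f_h),\qquad J_h=\{|hU'|<1\},$$
$$M_h(x)=1+\sup_{h\le t\le2h}\big\{|\psi_t(x)|+E(Z^2\mid X+tZ=x)\big\}.$$

**Lemma 1**

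*(a) $B\asymp b$, and $\lambda b(h)\lesssim b(\lambda h)\lesssim\lambda^4b(h)$ for $\lambda\ge1$.*

*(b) For $j=1,2$, the quantities $P\psi_h^2$, $\int(f-f_h)^2/f_h$, $\int(\partial^jf_h)^2/f_h$ and $|\partial^jB(h)|$ are $\lesssim b(h)$.*

*(c) $M_h$ is bounded on $J_h$, and $P(M_h^q1_{J_h^c})\lesssim b(h)$ for each $q\ge1$.*

**Proof of Lemma.** Convolution contracts the Hellinger distance, and $\phi_{2h}$ is the fourfold convolution of $\phi_h$. Thus $b(2h)\le16b(h)$. Since $f_h\gtrsim f$, we also have $b\le B\le\int(f-f_h)^2/f_h\lesssim b$ and $P\psi_h^2\lesssim b$.

*Step 1: slopes.* Let $\theta=\theta_h$ be $hU'$ clipped to $[-1,1]$. For $|a|<1$, let $x_a$ be the point where $\theta$ crosses $a$, with the convention $f(\pm\infty)=0$. Set
$$S(h)=h\int f\,d(\theta^3)=3h\int_{-1}^1a^2f(x_a)\,da .$$
If $x_a$ is finite, convexity gives $f(y)\le f(x_a)e^{-a(y-x_a)/h}$ for all $y$. This also holds with $a=\pm1$ at the endpoints $x_\pm$ of $J_h$, and $hf(x_\pm)\le S(h)$. For $a>0$ it follows that
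$$\Pr\{\theta(X+hz)>a\}\le hf(x_a)e^{|z|}/a .$$
Integrating over $a$, and treating negative $a$ in the same way, we obtain
$$E\,\theta(X+hz)^4\lesssim e^{|z|}S(h). \tag{4}$$

We claim that $S(h)\lesssim b(h)$. Let $\chi$ be the convex function that vanishes at a mode and has $\chi'=\theta^3/h$. To the right of the mode, $\theta(1-F)\le hf$, and symmetrically to the left. Integration by parts therefore gives $P\chi^2\le2P(\chi\theta^2)$, so that $P\chi^2\le4P\theta^4$. Moreover,
$$|\chi(X+hZ)-\chi(X)|\le|Z|\{|\theta(X)|^3+|\theta(X+hZ)|^3\}.$$
Thus $\int\chi^2(f+f_h)\lesssim S(h)$ by (4). On the other hand, with $k(z)=E(Z-|z|)_+$ and $k_h=h^{-1}k(\cdot/h)$,
$$\int\chi\,(f_h-f)=h^2\int(f*k_h)\,d\chi'\gtrsim S(h).$$
The Cauchy-Schwarz inequality gives $S\lesssim\sqrt{bS}$, which proves the claim. By (4), for each $q$,
$$\int_{J_h^c}f_h(x)\,E(1+|Z|^q\mid X+hZ=x)\,dx\lesssim b(h). \tag{5}$$

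*Step 2: curvature.* Define
$$\rho(x,y)=U(x+y)-U(x)-yU'(x)\ge0,\qquad c_h(x)=E\min\{1,\rho(x,hZ)\}.$$
On $J_h$ we have $f(x+hz)/f(x)=e^{-\theta z-\rho(x,hz)}$. Hence $f_h\asymp f$ there, and
$$f_h/f=e^{\theta^2/2}-E\,e^{-\theta Z}(1-e^{-\rho(x,hZ)}).$$
This gives $c_{h/2}\lesssim|f_h/f-1|+\theta^2$ on $J_h$. Since $P(J_h^c)\le P\theta^4\lesssim b(h)$, the doubling inequality yields $Pc_h^2\lesssim b(h)$.

The kernel of $\partial^jf_h$ is an even polynomial times $\phi$, with integral zero. The same representation therefore gives
$$|f_h/f-1|+|\partial f_h/f|+|\partial^2f_h/f|\lesssim\theta^2+c_{2h}\qquad\text{on }J_h. \tag{6}$$
Together with (5), this bounds $\int(\partial^jf_h)^2/f_h$. The bounds on $\partial^jB$ follow by Cauchy-Schwarz, because
$$P(\partial^jf_h/f_h)=\int(f-f_h)\,\partial^jf_h/f_h .$$
This proves (b).

*Step 3: growth.* Let $H=\lambda h$, and let $x_\pm$ now be the endpoints of $J_H$. The variation of $f$ on $[x_+-h|z|,\infty)$ is at most $2f(x_+)e^{|z|}$, and similarly on the left. Consequently,
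$$\int_{J_H^c}|f-f_h|+\Pr(X\in J_H,\ X+2hZ\notin J_H)\lesssim h\{f(x_-)+f(x_+)\}\lesssim b(H)/\lambda .$$
If $x$ and $x+2hz$ both lie in $J_H$, then $\rho(x,2hz)\le4|z|/\lambda$. Convexity also gives $\rho(x,2hz)\le\rho(x,2Hz)/\lambda$. Thus, on $J_H$,
$$c_{2h}(x)\lesssim c_{4H}(x)/\lambda+\Pr(x+2hZ\notin J_H),\qquad \theta_h=\theta_H/\lambda .$$
Inserting these bounds in (6) gives $b(h)\lesssim b(H)/\lambda$. The upper bound in (a) follows from this and the doubling inequality.

For (c), boundedness on $J_h$ follows from $f(x+y)\le f(x)e^{|y|/h}$ and $f_t\gtrsim f$. On $J_h^c$, bound the supremum by the value at $t=h$ plus the integral of the absolute derivative in $\log t$. The derivatives are $\lesssim1+E(Z^4\mid X+tZ=x)$, and $f|\psi_h|^q\lesssim f_h$. Now apply (5). □

Comparing the second moments of $f$ and $f_1$ shows that $b(1)\gtrsim1$. Hence $h^4\lesssim b(h)\lesssim h$, and so $r_n\lesssim n^{-1/3}$ and $h_n\to0$. Now compare $R(h_n)$ with $R(2h_n)$, and with $R(h_n/\lambda)$ for a large constant $\lambda$. By Lemma 1(a),
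$$B(h_n)\asymp v(h_n)+\frac{w_n}{h_n^2}\asymp r_n,\qquad R(h)\gtrsim r_n\max\Big(\frac h{h_n},\frac{h_n}h\Big). \tag{7}$$
In particular, $n^{-1/2}\lesssim h_n\lesssim n^{-1/6}$ and $r_n\gtrsim n^{-4/5}$.

We turn to the spacings. Let $d(x)$ be the distance from $x$ to the nearest training observation. Define $D$, $\hat D$ and $D_{\rm full}$ in the same way as $L$, $\hat L$ and $L_{\rm full}$, with $d^2$ in place of $\ell_h$.

**Lemma 2** *We have $Ed(x)^2\lesssim\{nf(x)\}^{-2}$ and $E\hat D=ED\asymp w_n$. Moreover:*

*(a) $D/w_n$ and $w_n/D$ are $O_P(1)$. The same holds for $D_{\rm full}$, and for $\hat D$ if $N=n$.*

*(b) Under (2), $\hat D-D=o_P(h_n^2r_n)$.*

*(c) Along any sequence with $\tau_n/w_n$ bounded away from zero, $\hat D-D$ is not $o_P(w_n)$.*

*(d) $E|D-D_{\rm full}|\lesssim\sqrt p\,w_n$.*

**Proof of Lemma.** Let $x=F^{-1}(u)$ with $u\le1/2$. Let $g$ be the distance, on the quantile scale, to the next training observation on the right. Then $\Pr(g>z)\le e^{-n'z}$ for $z\le1/4$. By (3), $d(x)\le4g/I(u)$ when $g\le1/4$. The remaining event has exponentially small probability, and on it $d(x)\le|x|+|X_k|$ for any training index $k$. Thus $(Ed^4)^{1/2}\lesssim\{nf(x)\}^{-2}$.

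For $u<1/n$, (3) also gives $F^{-1}(1/n)-x\le\sqrt{w(u)}\log(1/nu)$. In the other direction, with probability bounded below no training quantile lies within $2/n$ of $u$, and then $d^2\gtrsim w(u)$ by (3). Hence
$$w(u)\lesssim Ed(x)^2\le\{Ed(x)^4\}^{1/2}\lesssim w(u)\{1+\log_+(1/nu)\}^2. \tag{8}$$
This proves the opening assertions. By Minkowski's inequality it also gives $ED^2\lesssim w_n^2$.

Let $D(z)$ and $\hat D(z)$ be the parts of $D$ and $\hat D$ with $F(x)\in[z,1-z]$, where $z\le1/4$. Put $W(z)=\int_z^{1-z}w$. We claim that
$$\frac{\hat D(z)}{ED(z)}\to1\ \text{ if }Nz\to\infty,\qquad \frac{D(z)}{ED(z)}\to1\ \text{ if }nz\to\infty, \tag{9}$$
in probability.

Replace $d^2$ by $\min\{d^2,\Gamma w(u)\}$ for a large constant $\Gamma$. By (8), this costs $O(W(z)/\Gamma)$ in $L^1$. The truncated variable depends only on the training observations in a window around $x$. By (3), this window has probability $O_\Gamma(1/n)$, and $w$ varies over it by a bounded factor.

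Consider two distinct validated observations, each with its own training set. Given the position of one, the two windows overlap with probability $O_\Gamma(1/n)$. Given two positions with disjoint windows, the labelled configurations in the windows are within $O_\Gamma(1/n)$ in total variation of independent configurations, each with its law given its own position. Indeed, each of the other $n-2$ observations contributes $O_\Gamma(n^{-2})$ to this distance, and the two fixed observations contribute $O_\Gamma(1/n)$.

The variance of the truncated $\hat D(z)$ is therefore at most a constant, depending on $\Gamma$, times
$$\frac1N\int_z^{1-z}w^2+\frac{W(z)^2}n\lesssim\frac{W(z)^2}{Nz}.$$
Here we used $\sup_{[z,1-z]}w\lesssim W(z)/z$, which follows from (3). For $D(z)$ the same calculation holds with $n$ in place of $N$. Letting $\Gamma\to\infty$ proves (9).

By (3), $W(\zeta/n)\gtrsim w_n/\zeta^2$ and $w_n-W(\zeta/N)\lesssim\zeta\tau_n$ for $\zeta\ge1$. Applying (9) with $\zeta\to\infty$ arbitrarily slowly proves (a) and (b).

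For (c), let $\Omega$ be the event that all validated observations have quantiles in $[1/N,1-1/N]$. Its probability tends to $e^{-2}$. Given $\Omega$, the observations are independent with densities at most $2f$, so the lower bound in (8) still holds. Also,
$$E(\hat D\mid\Omega)=E\{D(1/N)\mid\Omega\}/(1-2/N).$$
It follows that $E(D-\hat D\mid\Omega)\ge c\tau_n-O(w_n/N)$. But $(D-\hat D)_+/w_n\le D/w_n$ is uniformly integrable. It therefore cannot tend to zero in probability.

For (d), the observation nearest to $x$ lies in the validation set with probability $p$. The claim follows from (8) and the Cauchy-Schwarz inequality. □

From now on, $\langle\cdot\rangle$ denotes any of the three averages that define $\hat L$, $L$ and $L_{\rm full}$. In bounds for the last two, $N$ is to be read as $n$. For $L_{\rm full}$ we also take $n'=n$.

We work on one block of bandwidths $t\in[h,2h]$ at a time, with $h\in\mathcal H$. On such a block we abbreviate $b=b(h)$, $v=v(h)$, $J=J_h$, $M=M_h$, and put
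$$\nu(x)=nhf(x),\qquad A=\{\nu\ge1\},\qquad \xi_t=\hat f_t/f_t-1 .$$

The length $\Lambda(z)$ of $\{f\ge e^{-z}\sup f\}$ is nondecreasing and concave, so $\Lambda'(z)\le\Lambda(z)/z$. Thus $\{f\ge y\}$ has length $\asymp a_n$ for $n^{-2}\le y\le n^{-1/4}$. Integration against $d\Lambda$ gives, for $(\log n)^{-4}\le\delta\le1$,
$$P(\nu<\delta)\lesssim\frac{\delta v}{\log n},\qquad P(\nu^{-3/2}1_A)\lesssim\frac v{\log n}. \tag{10}$$
For the second bound, split the range of $z$ at its midpoint. By Lemma 1(c), we also have
$$P(M^qg)\lesssim Pg+\sqrt{b\,Pg}\qquad\text{whenever }0\le g\le1. \tag{11}$$

**Lemma 3** *Let $(\log n)^{-4}\le\delta\le1$ and let $A'\subset A\cap J$ be a fixed set. With suprema over $t\in[h,2h]$,*
$$E\sup\{\langle\psi_t\rangle-B(t)\}^2\lesssim\frac bN,\qquad E\sup\langle\xi_t1_{\nu\ge\delta}\rangle^2\lesssim\frac{v+b/\delta}N,$$
$$E\sup\big\{\langle\xi_t^21_{A'}\rangle-E\langle\xi_t^21_{A'}\rangle\big\}^2\lesssim\frac vn+\frac v{N\log n}.$$
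*If $h\le n^{-1/7}$, then uniformly*
$$E\langle\xi_t^21_{A'}\rangle=\frac{|A'|+o(1)}{2\sqrt\pi\,n't},\qquad |A\setminus J|\lesssim h\log n .$$

**Proof of Lemma.** Since $\sup g(t)^2\lesssim\int_h^{2h}\{g^2+(\partial g)^2\}\,dt/t$, it suffices to bound each quantity and its derivative at a fixed $t$. The first bound then follows from Lemma 1(b).

For the other two we use Hoeffding decompositions of the cross-validated averages. For $L$ and $L_{\rm full}$, the components that involve the validation point are simply absent.

Let $\kappa(x,y)=1_{\nu(x)\ge\delta}\{\phi_t(x-y)/f_t(x)-1\}$, which is centered in $y$. The linear term is $\sum_{i\ne k}c_{ik}\kappa(X_i,X_k)$. Its weights are nonnegative and satisfy
$$\sum_{i,k}c_{ik}=1,\qquad \sum_kc_{ik}\le\frac1N,\qquad \sum_ic_{ik}\le\frac1{n'},\qquad c_{ik}\le\frac1{Nn'} .$$
With $g(y)=\int\kappa(x,y)f(x)\,dx$, its second moment is
$$\lesssim Pg^2/n+E\kappa^2/(Nn). \tag{12}$$
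Put $e=1_{\nu\ge\delta}f/f_t-1$. Then $g$ equals $\phi_t*e$ up to a constant. By Jensen's inequality, Lemma 1 and (10),
$$Pg^2\le\int e^2f_t\lesssim b+v .$$
Similarly,
$$\partial g=(\partial\phi_t)*e-\phi_t*\{(1+e)\,\partial f_t/f_t\},$$
and Cauchy-Schwarz gives $P(\partial g)^2\lesssim b+v$. The second moments in $y$ of $\kappa$ and $\partial\kappa$ are $\lesssim nM^2/\nu$. Since $P(M^2\nu^{-1}1_{\nu\ge\delta})\lesssim v+b/\delta$, the second bound follows.

For the quadratic term and its derivative, restrict $x$ to $A'$ and take $\kappa_1,\kappa_2\in\{\kappa,\partial\kappa\}$. Both are centered in $y$ and bounded by a multiple of
$$\bar\kappa(x,y)=1+\phi_{4h}(x-y)/f(x)\lesssim n/\nu(x).$$
The integrals of $\bar\kappa$ against $f$ in either variable are bounded. By Schur's test, the $\kappa_i$ have bounded operator norms on $L^2(P)$. Their squared Hilbert-Schmidt norms are $\lesssim nv$.

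The terms $\kappa_1(X_i,X_k)\kappa_2(X_i,X_l)$ with $k\ne l$ have weights at most $1/(Nn'^2)$. They have only two Hoeffding components. The component in $(k,l)$ has variance $\lesssim n^{-2}\cdot nv$. The component in $(i,k,l)$ has variance $\lesssim P(\nu^{-2}1_A)/N$.

The terms with $k=l$ have kernel $\kappa_1\kappa_2/n'$ and weights $c_{ik}$. Their components in $i$, in $k$, and in $(i,k)$ have variances of order at most
$$P(\nu^{-2}1_A)/N,\qquad P(\nu^{-2}1_A)/n,\qquad P(\nu^{-3}1_A)/N .$$
For the middle one, use $(\int_{A'}\bar\kappa^2f)^2\lesssim\int_{A'}\bar\kappa^3f$. Now (10) gives the third bound.

Finally,
$$n'E\xi_t^2=\frac{f_{t/\sqrt2}}{2\sqrt\pi\,tf_t^2}-1 .$$
The ratios $f_t/f$ and $f_{t/\sqrt2}/f$ are $\asymp1$ on $J$. They tend to one uniformly over those $x$ for which $|U'|\le h^{-1/4}$ throughout $[x-\sqrt h,x+\sqrt h]$. Since $U$ varies by $O(\log n)$ on $A$, the rest of $A$ has length $O(h^{1/4}\log n)$. For the same reason, $|A\setminus J|\lesssim h\log n$. □

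**Lemma 4** *Let $h\le n^{-1/7}$ and $\eta=(\log n)^{-1/8}$. There is a random function $\Delta\ge0$ with $E\langle\Delta\rangle\lesssim(b+v)(\log n)^{-3/8}$ such that, for all $t\in[h,2h]$,*
$$\Big|\ell_t-\psi_t+\xi_t1_A-\tfrac12\xi_t^21_{A\cap J}-\frac{d^2}{2t^2}\Big|\le\eta\frac{d^2}{t^2}+\Delta .$$

**Proof of Lemma.** Keeping only the nearest observation in $\hat f_t$ gives
$$\ell_t-\psi_t=-\log(1+\xi_t)\le d^2/(2t^2)+CM+\log\nu . \tag{13}$$
Let $\xi_*=\sup_t|\xi_t|$. On $A$, Rosenthal's inequality for $\xi_t$ and $\partial\xi_t$ gives $E\xi_*^q\lesssim M^q\nu^{-q/2}$ for $q=2,3,4$. We use Taylor's formula when $\xi_t\ge-1/2$ and (13) otherwise. On $A$ we may then take
$$\Delta=C\big\{\xi_*^3+\xi_*^21_{J^c}+d^2/h^2+(M+\log\nu)1_{\xi_*>1/2}\big\}.$$
Its expectation is $\lesssim M^5(\nu^{-3/2}+\nu^{-1}1_{J^c})$. By (10), (11) and $|A\setminus J|\lesssim h\log n$, the integral over $A$ is $\lesssim(b+v)/\sqrt{\log n}$.

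On $A^c$, (13) supplies the upper estimate. For the lower one, put $H=2h/\sqrt\eta$. Termwise comparison gives $\hat f_t\le(H/h)e^{-(1-\eta)d^2/2t^2}\hat f_H$, so that
$$\ell_t\ge(1-\eta)\frac{d^2}{2t^2}-\log\frac Hh+\psi_H-\frac{\hat f_H}{f_H}.$$
Thus on $A^c$ we may choose $\Delta$ with $E\Delta\lesssim M+\log(2/\eta)+|\psi_H|$. The result follows from (10), (11) and $P\psi_H^2\lesssim b/\eta^2$. □

We can now state the expansion. Let
$$\mathcal N=[h_n(\log n)^{-10},\,h_n(\log n)^{10}],\qquad G(h)=B(h)+\frac{|\{f\ge1/(nh_n)\}|}{4\sqrt\pi\,n'h}.$$

**Lemma 5** *Let $Q(h)=\langle\ell_h\rangle$ be $L$, $L_{\rm full}$ or $\hat L$. In the last case assume (1).*

*(a) Uniformly on $\mathcal N$,*
$$Q(h)=G(h)+\frac{\langle d^2\rangle}{2h^2}+o_P(R(h)).$$

*(b) If $h_*\in\mathcal H$ satisfies $v(h_*)\lesssim b(h_*)$ and $Nb(h_*)\to\infty$, then $Q\ge B/2$ on $[h_*,2]$ with probability tending to one.*

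*(c) If $r_n/\{v(h_n)+\langle d^2\rangle/h_n^2\}=O_P(1)$, then $\inf_{\mathcal H\setminus\mathcal N}Q/r_n\to\infty$ in probability.*

**Proof of Lemma.** The set $\mathcal N$ is covered by $O(\log\log n)$ dyadic blocks. The relative errors from Lemma 4 therefore have total expectation $o(1)$. The squared relative errors from Lemma 3 have expectation $\lesssim1/\{NR(h)\}$ on each block, and by (7) these sum to $O(1/(Nr_n))$. By concavity of $\Lambda$, the length $|A|$ varies over these blocks by a factor $1+o(1)$. This proves (a).

For (b) and (c), we use the following inequality, valid for any $A'\subset\{\nu\ge\delta\}$:
$$\ell_t\ge\psi_t-\xi_t1_{\nu\ge\delta}-(1+\xi_t)1_{\nu<\delta}+(\xi_t^2/2-|\xi_t|^3)1_{A'}. \tag{14}$$
Integrating the derivative in $t$ gives $E\sup_t(1+\xi_t)\lesssim M$. By (10) and (11),
$$E\sup_t\langle(1+\xi_t)1_{\nu<\delta}\rangle\lesssim\frac{\delta v}{\log n}+\sqrt{\frac{b\,\delta v}{\log n}} . \tag{15}$$

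For (b), take $\delta=1$ and $A'=\emptyset$. Above $h_*$, $b$ grows and $v$ decreases geometrically from block to block. The errors in Lemma 3 and (15), divided by $b$, thus sum to $o_P(1)$.

For (c), bandwidths above $\mathcal N$ are covered by (b) with $h_*=h_n$. Below $\mathcal N$ we have $b\lesssim r_n$, and we distinguish two kinds of blocks.

First suppose that $1/(nh)\ge r_n\log^5n$. In (14), take $\delta=(\log n)^{-4}$ and let $A'$ be the interquartile interval. On it $f\asymp1$ and $|U'|\lesssim1$. The quadratic term then has mean $\asymp1/(nh)$. Relative to $1/(nh)$:

- the cubic term has expected supremum $O(n^{-1/8})$;
- the bound (15) is $O(\log^{-2}n)$;
- the errors in Lemma 3 have second moments $O(1/(Nr_n\log^4n))$.

There are $O(\log n)$ blocks. Hence $Q\gtrsim r_n\log^5n$ on all blocks of this kind, with probability tending to one.

On the remaining blocks $v\lesssim r_n\log^6n$. If there is such a block, then $v(h_n)=o(r_n)$, so by hypothesis $\langle d^2\rangle/(h_n^2r_n)$ is bounded away from zero in probability. Lemmas 3 and 4 give, uniformly on these blocks,
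$$Q(t)\ge\frac{\langle d^2\rangle}{3t^2}-O_P(r_n\log^7n).$$
Since $t^{-2}\gtrsim h_n^{-2}\log^{20}n$, this proves (c). □

We now complete the proof of the theorem. By Lemmas 2(a) and 5, the ratio $L/R$ and its inverse are $O_P(1)$ uniformly on $\mathcal N$, and $L/r_n\to\infty$ uniformly outside $\mathcal N$. The same holds for $L_{\rm full}$. If $p\to0$, Lemma 2(d) gives $L_{\rm full}/L\to1$ uniformly on $\mathcal N$. The last assertion of the theorem therefore follows from the first.

*Sufficiency.* Under (1) and (2), Lemmas 2(b) and 5(a) give $\hat L/L\to1$ uniformly on $\mathcal N$. By (7) and Lemma 2, the hypothesis of Lemma 5(c) holds for $\hat L$. Both minimizers thus lie in $\mathcal N$ with probability tending to one, and optimality follows.

For the converse, suppose that $L(\hat h)/\min L\to1$ in probability. By (7) and Lemma 5, for every $\epsilon>0$ there is a $\lambda$ such that
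$$\Pr\big(\epsilon\le D/w_n\le1/\epsilon,\ \ \hat h\notin[h_n/\lambda,\lambda h_n]\big)\to0. \tag{16}$$

*Necessity of (1).* Suppose that $Nr_n\le C_0$ along a subsequence. Then $N=o(n)$. We construct a contiguous law under which cross-validation prefers a bandwidth that is much too small.

Let $\mathcal F$ be generated by the observations that are never validated, and let $P_N$ be the empirical measure of the others. Let $\xi_t^\circ$ be the part of the sum
$$\xi_t=\frac1{n'}\sum_{k\notin S_n}\{\phi_t(\cdot-X_k)/f_t-1\}$$
that comes from the observations that are never validated. It does not depend on the split. Up to a factor tending to one, it is $\xi_t$ for a single split, so Lemma 3 applies to it.

As in Lemma 2(d), removing all validated observations from the training sets changes $D$ by $o_P(w_n)$. By (16), there are an event $\Omega_0\in\mathcal F$ of probability at least $1/2$ and an interval $\mathcal I=[h_n/\lambda,\lambda h_n]$ such that
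$$\Pr(\Omega_0,\ \hat h\notin\mathcal I)\to0. \tag{17}$$

Fix a large $\Gamma\ge C_0$ and define $H$ by $v(H)=\Gamma/N$. By (A2), $n^{-3/4}\le H\le h_n$ for large $n$. The constants below may depend on $C_0$ and $\lambda$, but not on $\Gamma$. Put $g_t=\psi_t-\xi_t^\circ1_A$, where $A$ belongs to the block containing $t$. We claim that
$$\hat L(t)\ge P_Ng_t-o_P(1/N)\ \text{ uniformly on }\mathcal I,\qquad \hat L(H)=P_Ng_H+\frac{\sigma^2}2+o_P(1/N), \tag{18}$$
where $\sigma^2=E\langle\xi_H^21_{A\cap J}\rangle\asymp\Gamma/N$.

To see this, start from Lemma 4. Restricting the index $k$ to $N$ values multiplies the bound (12) by $O(N/n)$, so $\xi$ can be replaced by $\xi^\circ$ in the linear term. The quadratic and distance terms are nonnegative, which gives the first claim. At $H$, the quadratic term equals $\sigma^2/2+o_P(1/N)$ by Lemma 3. By (10), all validated observations lie in $A$ with probability tending to one. Also $E\langle d^21_A\rangle/H^2\lesssim P(\nu^{-2}1_A)=o(1/N)$. This gives the second claim.

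Let $\gamma$ equal $\xi_H^\circ$ on $A\cap J\cap\{|\xi_H^\circ|\le1/4\}$, and zero elsewhere. By Lemma 3, (10) and the third moment bound in the proof of Lemma 4,
$$P\gamma^2=\sigma^2+o_P(1/N),\qquad P(\xi_H^\circ1_A)=o_P(1/N).$$
Define a new law $\Pr^*$ as follows. Keep the law of $\mathcal F$, and given $\mathcal F$ draw the validated observations independently from $f(1+\gamma-P\gamma)$. The conditional second moment of the likelihood ratio is at most $\exp(NP\gamma^2)=O_P(1)$. Thus $\Pr^*$ is contiguous to the original law, and (17) and (18) remain valid under it.

For any $\mathcal F$-measurable function $g$,
$$E^*\{(P_Ng)^2\mid\mathcal F\}\lesssim(Pg)^2+(P\gamma^2+1/N)Pg^2 .$$
Apply this to $\psi_H$, and to $g_t$ and $\partial g_t$ for $t\in\mathcal I$. By Lemma 1 and the proof of Lemma 3, these functions satisfy $E(Pg)^2\lesssim N^{-2}$ and $EPg^2\lesssim N^{-1}$. Integrating over $t$, we find that $|P_N\psi_H|$ and $\sup_{\mathcal I}|P_Ng_t|$ are $O_P(\sqrt\Gamma/N)$ under $\Pr^*$.

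Under the same law, $P_N(\xi_H^\circ1_A)$ has conditional mean $\sigma^2+o_P(1/N)$ and conditional variance $O_P(\Gamma/N^2)$. Hence
$$\hat L(H)=-\sigma^2/2+O_P(\sqrt\Gamma/N),\qquad \inf_{\mathcal I}\hat L\ge-O_P(\sqrt\Gamma/N).$$
For large $\Gamma$ this gives $\Pr^*(\hat h\notin\mathcal I)\ge3/4$ for all large $n$, which contradicts (17).

*Necessity of (2).* We may now assume (1), so Lemma 5(a) applies to $\hat L$. By (16), $\log(\hat h/h_n)=O_P(1)$. Put $Y=(D-\hat D)/(2\hat h^2)$ and fix $|z|\le1$. Since $\hat h$ minimizes $\hat L$,
$$L(\hat he^z)-L(\hat h)\ge Y(e^{-2z}-1)-o_P(r_n).$$
By optimality, $L(\hat he^{-z})-L(\hat h)\ge-o_P(r_n)$. By Lemma 5(a) and the bound on $\partial^2B$, the sum of these two differences is at most $z^2O_P(r_n)+o_P(r_n)$.

Letting $z$ tend to zero through both signs gives $Y=o_P(r_n)$, that is, $D-\hat D=o_P(h_n^2r_n)$. If (2) failed, then $\tau_n\le w_n\le h_n^2r_n$ would all be of the same order along a subsequence. This contradicts Lemma 2(c), and the theorem is proved. □

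### 2.3 A lower bound for all selectors

Let $s_n^2=\max\{w(0),w(1)\}$, so that $s_n$ is the scale of the extreme spacings. When $N=n$, condition (2) becomes
$$\frac{s_n^2}{nh_n^2r_n}\to0. \tag{19}$$
Since $\tau_n$ increases as $N$ decreases, (19) is necessary for every scheme in (A2). We now show that no other way of using the data removes it.

For $\zeta\ge2$, let $f^\zeta$ be $f$ conditioned on $\zeta/n\le F(X)\le1-\zeta/n$. This trimmed density again satisfies (A1). By a selector we mean any, possibly randomized, function $\bar h$ of the data with values in $\mathcal H$.

**Theorem 2** *Assume (A1). In each statement, losses are computed under the density that generates the data.*

*(a) Suppose (19) holds. Then every scheme in (A2) with $N=n$ and $p\to0$ has $L_{\rm full}(\hat h)/\min L_{\rm full}\to1$ in probability, under $f$ and under $f^\zeta$ for every fixed $\zeta$.*

*(b) Suppose (19) fails. Then for every $C_*>1$ there is a $\zeta$ such that no selector satisfies*
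$$\Pr\{L_{\rm full}(\bar h)\le C_*\min L_{\rm full}\}\to1$$
*under both $f$ and $f^\zeta$. This holds even if the selector is given the two densities.*

**Proof.** A superscript $\zeta$ marks quantities that belong to $f^\zeta$. For each fixed $\zeta$ and large $n$, the following comparisons hold with constants free of $\zeta$.

By the triangle inequality, $\sqrt{b^\zeta}=\sqrt b+O(\sqrt{\zeta/n})$. Since $nr_n\to\infty$, we have $b^\zeta\asymp b$ on $[h_n,2]$. Trimming removes a length of at most $2\zeta n^{-1/2}$ from $\{f\ge n^{-1/2}\}$, so $a_n^\zeta\asymp a_n$. By (3),
$$w_n^\zeta\asymp\int_{\zeta/n}^{1-\zeta/n}w,\qquad s_n^\zeta\lesssim s_n .$$

Under (19), the last integral is $w_n-o(h_n^2r_n)$. Both the bias and the remaining part of $R^\zeta(h_n)$ are then of order $r_n$. Lemma 1(a) gives $h_n^\zeta\asymp h_n$ and $r_n^\zeta\asymp r_n$. Thus (19) holds for $f^\zeta$ as well, and Theorem 1 proves (a).

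For (b), pass to a subsequence on which $s_n^2/n\ge c_0h_n^2r_n$ with $c_0>0$. Suppose that $\bar h$ has the stated property under $f^\zeta$.

We have $r_n^\zeta\le R^\zeta(h_n)\lesssim r_n$. By Lemma 5(a) and Markov's inequality, $\min L_{\rm full}^\zeta\le Cr_n$ with probability at least $3/4$. By Lemma 5(b), $L_{\rm full}^\zeta(h)\gtrsim r_nh/h_n$ for all $h\ge h_n$, with probability tending to one. Hence there is a $\lambda\ge1$, free of $\zeta$, such that $\bar h\le\lambda h_n$ with probability at least $2/3$ under $f^\zeta$.

Now sample from $f$. Let $\Omega$ be the event that no observation falls in the trimmed tails. Its probability tends to $e^{-2\zeta}$, and given $\Omega$ the sample has the law of a sample from $f^\zeta$.

Suppose that $s_n$ is attained in the left tail; the other case is symmetric. By (3),
$$F^{-1}(\zeta/n)-F^{-1}(\zeta/2n)\ge s_n\log2 .$$
On $\Omega$ we therefore have $D_{\rm full}\gtrsim\zeta s_n^2/n\ge c_0\zeta h_n^2r_n$.

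Put $\mu^2=12C_*\lambda^2$. By Lemmas 2(a) and 5, with probability tending to one,
$$\inf_{h\le\lambda h_n}L_{\rm full}(h)\ge\frac{D_{\rm full}}{3\lambda^2h_n^2},\qquad L_{\rm full}(\mu h_n)\le C\mu^4r_n+\frac{D_{\rm full}}{\mu^2h_n^2}.$$
Choose $\zeta$ so large that, on $\Omega$, the last term exceeds $C\mu^4r_n$. The loss ratio is then at least $2C_*$ on $\Omega\cap\{\bar h\le\lambda h_n\}$, apart from an event of vanishing probability. That intersection has probability at least $\tfrac23e^{-2\zeta}-o(1)$, so the property fails under $f$. □

## 3 Examples of bandwidth selection

### 3.1 The truncated normal density

Let $f$ be the standard normal density truncated to $[-T_n,T_n]$, where $2\le T_n\le\infty$. Let $q_n=1-\Phi(T_n)$ be the probability discarded in each tail.

**Corollary 1** *Assume (A2), and let optimality mean that $L(\hat h)/\min L\to1$ in probability.*

*(a) If $T_n=2$, optimality holds if and only if $N/\sqrt n\to\infty$.*

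*(b) If $N=n$, optimality holds if and only if $nq_n\to\infty$.*

*(c) Let $q_n=n^{-\alpha}$ with $0<\alpha<1$, and $N=n^{\beta+o(1)}$. Optimality holds if $\beta>\beta^*(\alpha)$ and fails if $\beta<\beta^*(\alpha)$, where*
$$\beta^*(\alpha)=\begin{cases}(1+\alpha)/2,&\alpha\le3/5,\\ 4/5,&3/5\le\alpha\le4/5,\\ \alpha,&\alpha\ge4/5.\end{cases}$$

**Proof of Corollary.** For $u\le1/2$ we have $I(u)\asymp(u+q_n)\sqrt{\log\{1/(u+q_n)\}}$. With $\bar q=q_n+1/n$, this gives
$$w_n\asymp\frac1{n^2\bar q\log(1/\bar q)},\qquad \frac{\tau_n}{w_n}\asymp\min\Big(1,\frac1{Nq_n}\Big).$$
In particular, $Nq_n\to\infty$ implies (2).

For $hT_n\le1/2$, the quantities in the proof of Lemma 1 satisfy
$$S(h)\asymp h^4+h\phi(T_n),\qquad c_{2h}(x)\le2h^2+\Pr(|x+2hZ|>T_n).$$
By (4), (6) and $S\lesssim b$, we get $b(h)\asymp h^4+h\phi(T_n)$. For $T_n=2$ this gives $r_n\asymp n^{-1/2}$, which proves (a).

Sufficiency in (b) is now immediate. If $nq_n$ is bounded along a subsequence, then $\tau_n\asymp w_n\asymp1/(n\log n)$ there. Since $h_n\lesssim n^{-1/6}$, the term $w_n/h_n^2$ dominates $v(h_n)$. By (7), condition (2) fails.

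In (c), up to logarithmic factors,
$$R(h)=q_nh+h^4+\frac1{nh}+\frac1{n^2q_nh^2}.$$
Hence $r_n=n^{-\varrho+o(1)}$, where $\varrho=\min\{(1+\alpha)/2,\ 4/5,\ (4-2\alpha)/3\}$. Note that $\beta^*=\max(\varrho,\alpha)$.

If $\beta>\beta^*$, both conditions of Theorem 1 hold. If $\beta<\varrho$, condition (1) fails. If $\alpha>4/5$ and $\beta<\alpha$, then $v(h_n)=o(r_n)$ and $\tau_n\asymp w_n$, so (2) fails. □

Part (a) makes precise the contrast seen in the simulation of van der Laan et al. (2003). In their setting a single split needs $np\gg\sqrt n$, while $V$-fold cross-validation attains its benchmark for every $V$ up to $n$.

Part (c) shows how far the lower bound on the density can be relaxed. The minimum of $f$ on its support is $n^{-\alpha+o(1)}$. The growth condition (1) suffices by itself for $\alpha<4/5$, and does not suffice for any $\alpha>4/5$.

### 3.2 Fixed densities

**Corollary 2** *Let $f$ be a fixed log-concave density with unbounded support. Then (19) fails. Thus no sequence of schemes satisfying (A2) is asymptotically optimal, and Theorem 2(b) applies.*

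**Proof of Corollary.** By (3), the length of the support is $\asymp\sum_{j\ge2}s_j/j$, and $w_n\asymp n^{-2}\sum_{j=2}^ns_j^2$. The first series diverges, so $n^{1/10}s_n^2$ is unbounded.

Consider the infinitely many $n$ at which this sequence sets a record. For them, $s_j^2\le(n/j)^{1/10}s_n^2$ for all $j\le n$, and so $w_n\lesssim s_n^2/n$. Also $s_n^2\gg a_nh_n$, because $a_nh_n\lesssim n^{-1/6}\log n$. By (7), $r_n\lesssim s_n^2/(nh_n^2)$ along this subsequence. □

For the untruncated normal density the failure can be described explicitly. There $B(h)=h^4/4+O(h^6)$ and $v(h_n)=o(r_n)$. For any scheme with $N=n$, Lemmas 2(a) and 5 give
$$\hat h=\{1+o_P(1)\}\hat D^{1/6},\qquad \frac{L(\hat h)}{\min L}=\frac13\Big(\frac{\hat D}D\Big)^{2/3}+\frac23\Big(\frac D{\hat D}\Big)^{1/3}+o_P(1).$$
The selected bandwidth is thus of order $(n\log n)^{-1/6}$. It is determined by the cross-validated mean squared distance to the nearest observation, and by Lemma 2(c) the ratio $\hat D/D$ does not tend to one.

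## 4 Discussion

For Gaussian kernel estimators of univariate log-concave densities, the two conditions of van der Laan et al. (2003) can be weakened to (1) and (2), and no further. The relevant sample size is the total number of validated observations. The relevant tail property is whether those observations reach the region in which the loss is incurred.

When (19) holds, leave-one-out already matches the full sample benchmark. When it fails, every selector is suboptimal for the density or for a trimmed version of it, including any rule based on a data adaptive $p$.

Our results concern convergence in probability and do not provide a finite sample inequality. Assumption (A2) excludes the bootstrap, and Monte Carlo schemes whose realized splits validate observations unequally. Extending the characterization to those schemes, to other kernels, and beyond log-concavity is left open.
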